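# The Price of Response Time in Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Time-Varying Bayesian Optimization (TVBO), an algorithm that remembers more responds more slowly, while the objective keeps moving. We determine what this costs for every stationary temporal kernel. Let $R(n)$ be the response time at memory size $n$. Cover part of the temporal spectrum with $n$ frequency bands, and pay $R(n)$ times their total width plus the spectral mass left uncovered. Let $\Lambda$ be the smallest possible payment. Under a slightly noisy clock, every algorithm with a prescribed size schedule has average regret $\Omega(\Lambda)$, whatever its surrogate model. For analytic spatial kernels, an explicit algorithm tracks the maximizer with average regret $\widetilde O(\Lambda)$, and can keep the regret of its queries at $\widetilde O(\sqrt\Lambda)$. Neither exponent can be improved. No-regret optimization is possible if and only if $\Lambda=0$. When $R(n)\asymp n^q$, the threshold lies at spectral dimension $1/(1+q)$.

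## 1 Introduction

Bayesian Optimization (BO) maximizes a noisy black box with the help of a Gaussian Process (GP) prior. In TVBO, the black box changes while the algorithm computes. A larger dataset gives a better model, but it also delays the next query.

Bardou and Thiran (2025a) formalized this trade-off through the *response time* $R(n)$. They bounded the regret of GPUCB with a sliding window and derived a dataset size from that bound. Their bound concerns one algorithm and is at least linear in the number of iterations. It does not tell us how much regret the response time forces, whether a compressed surrogate escapes the trade-off, or when the regret can vanish. We address these questions by:

- proving a regret lower bound that involves $R(n)$ and holds for arbitrary surrogates, acquisition functions and removal rules (Section 3.2);
- matching it up to logarithmic factors, for every temporal kernel, with an algorithm that tracks the maximizer (Sections 3.2 and 4);
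- giving a necessary and sufficient condition for the no-regret property (Section 3.3);
- computing the rates for common kernels, which shows that the previously recommended dataset size is polynomially suboptimal (Section 5).

## 2 Background

### 2.1 Time-Varying Bayesian Optimization

Let $f:\mathcal S\times\mathbb R\to\mathbb R$, with $\mathcal S=[0,1]^d$. At time $t_i$, the algorithm chooses a query $x_i$ and an estimate $\hat x_i$ of the current maximizer. It then observes $y_i=f(x_i,t_i)+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma_0^2)$ and $\sigma_0>0$. The *cumulative regret* and the *tracking regret* are
$$R_T=\sum_{i=1}^T\Big(\max_x f(x,t_i)-f(x_i,t_i)\Big),\qquad \hat R_T=\sum_{i=1}^T\Big(\max_x f(x,t_i)-f(\hat x_i,t_i)\Big).$$
The second is the time-varying form of simple regret. An algorithm is *no-regret* if $\mathbb E R_T/T\to0$.

By Bochner's theorem, a continuous stationary correlation function can be written $k_T(\tau)=\int e^{2\pi\mathrm i\omega\tau}\mu(d\omega)$. The probability measure $\mu$ is its *spectral measure*. We write $l_T$ for a temporal lengthscale and $\operatorname{sinc}(x)=\sin(\pi x)/(\pi x)$.

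### 2.2 State-of-the-Art of TVBO

Table 1 lists the closest results.

**Table 1.** Bounds on the average cumulative regret, for an RBF spatial kernel.

| Work | Temporal kernel | Response time | Upper bound | Lower bound |
|---|---|---|---|---|
| Bogunovic et al. (2016) | Markov | Constant | $\widetilde O(l_T^{-1/6})$ | $\Omega(l_T^{-1})$ |
| Mandl and Kekkonen (2026) | Markov | Constant | $\widetilde O(l_T^{-1/4})$ | None |
| Bardou and Thiran (2025b) | Density plus atoms | Constant | $o(1)$ for suitable atomic $\mu$ | Positive if $\mu$ has a density part |
| Bardou and Thiran (2025a) | Decaying | $R(n)$ | $\widetilde O(1)$ | None |
| This paper | Any | $R(n)$ | $\widetilde O(\sqrt\Lambda)$; $\widetilde O(\Lambda)$ for tracking | $\Omega(\Lambda)$ for both |

Imamura et al. (2020) allow evaluation times to vary, but do not tie them to what the algorithm stores. Compressed surrogates reduce the cost of static BO (Mutný and Krause, 2018; Calandriello et al., 2019), so a lower bound on the price of response time has to cover them too. In sampling theory, total bandwidth governs the number of samples needed to reconstruct a signal (Landau, 1967; Avron et al., 2019). Here the number of bands matters as well, because it limits the sampling rate.

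## 3 Main Results

### 3.1 Core Assumptions and Problem Setting

Assumption 3.1 is the usual separable prior. Assumption 3.2 holds for RBF, Rational Quadratic and Matérn ($\nu>2$) spatial kernels, and the first two are analytic. Assumption 3.3 covers every polynomial response time. It also asks that running times fluctuate, and a uniform fluctuation of 1% is enough.

**Assumption 3.1 (Prior).** $f\sim\mathcal{GP}(0,k_S(x-x')k_T(t-t'))$, where $k_S$ and $k_T$ are known continuous correlation functions.

**Assumption 3.2 (Spatial Regularity).** The kernel $k_S$ has a spectral density $S$, and $\mathcal{GP}(0,k_S)$ has sample paths in $C^2(\mathcal S)$. We call $k_S$ *analytic* if, in addition, $\int e^{a\|w\|}S(w)\,dw<\infty$ for some $a>0$.

**Assumption 3.3 (Response Time).** The function $R:\mathbb N\to(0,\infty)$ is nondecreasing, and $R(m)\le C_R(m/n)^qR(n)$ for $m\ge n\ge1$. If the memory has size $n_i$ after iteration $i$, then
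$$t_{i+1}=t_i+\xi_iR(n_i),\qquad t_0=0.$$
The $\xi_i\in[1,2]$ are independent and have densities bounded by $D$.

We measure the size of a memory by the information it holds, which makes sense for any surrogate. Let $\Xi$ consist of $(\xi_i)$ and the algorithm's random seed. The sequence $(\xi_i)$, the seed, the objective and the noise are mutually independent.

**Definition 3.4 (TVBO Algorithm).** Fix $b>0$. An algorithm has memory states $M_i$, with $M_0$ empty.

1. It computes $x_i$ and $\hat x_i$ from $M_{i-1}$, the seed and $t_1,\dots,t_i$. It computes $M_i$ from these and $y_i$. All these maps may be arbitrary measurable functions.
2. Its sizes satisfy $I(f;M_i\mid\Xi)\le b\,n_i$, where $I$ is mutual information.
3. The sequence $(n_i)$ is deterministic, with $n_0=0$, and it never decreases except by a reset to $0$.

Condition 2 holds whenever the data-dependent state fits in $bn_i/\log2$ bits. It therefore covers finite-precision datasets, sparse GPs, Kalman filters and neural surrogates. It also holds in exact arithmetic for growing or periodically reset datasets, with $b=\frac12\log(1+\sigma_0^{-2})$.

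Condition 3 covers growing datasets, periodic resets and capped datasets. The choice of *which* observation to remove may depend on the data, as it does in the BOLT algorithm of Bardou and Thiran (2025a).

### 3.2 Optimal Regret Without a Metronome

Let $E\subset\mathbb R$ range over finite unions of compact intervals, including single points and the empty set. Write $\#E$ for its number of components and $|E|$ for its length. Define
$$\boxed{\ \Lambda=\inf_E\Big\{R(\#E)\,|E|+\mu(E^c)\Big\}\ }\qquad \Lambda'=\inf_E\Big\{\sqrt{R(\#E)\,|E|}+\mu(E^c)\Big\}.\tag{1}$$
Then $\Lambda\le\Lambda'\le\min(1,2\sqrt\Lambda)$. Let $\Lambda_n$ denote $\Lambda$ with $R(\#E)$ replaced by $R(\max(n,\#E))$.

**Theorem 3.5 (Lower Bound).** *Under Assumptions 3.1–3.3, every TVBO algorithm satisfies, for every $T$,*
$$\mathbb E R_T\ge c\Lambda T\qquad\text{and}\qquad\mathbb E\hat R_T\ge c\Lambda T.$$
*If $n_i\ge n$ for all large $i$, the lower limits of $\mathbb ER_T/T$ and $\mathbb E\hat R_T/T$ are at least $c\Lambda_n$.*

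**Theorem 3.6 (Upper Bound).** *Suppose also that $k_S$ is analytic, and let $0<\varepsilon\le1/2$. If $\varepsilon>\Lambda$, the algorithm of Section 4 can be tuned so that*
$$\limsup_{T\to\infty}\mathbb E\hat R_T/T\le C\varepsilon\log^C(e/\varepsilon).$$
*If $\varepsilon>\Lambda'$, it can be tuned so that the same bound holds for $\mathbb ER_T/T$.*

The proofs are in Appendices A and B. For the lower bound, we cut the run into blocks. The memory carried into a block saves at most a constant amount of regret per unit of size. The regret that a fresh algorithm would incur in the block is bounded below by a count of occupied frequency cells. Choosing the block lengths to balance these quantities gives (1).

**Dependence of the constants.** The constants $c,C>0$ depend only on $k_S,d,\sigma_0,b,C_R,q$ and $D$. They do not depend on $k_T$, on $T$, or on the overall scale of $R$.

**Interpretation.** The optimal long-run average tracking regret is $\Lambda$, up to a power of $\log(e/\Lambda)$. The part of $f$ with frequencies in $E$ produces about $|E|$ new degrees of freedom per unit of time. Following it requires a memory of size about $\#E$, which leaves $1/R(\#E)$ observations per unit of time. The ratio of these two rates is the first term of $\Lambda$. The second term is the variance that the algorithm gives up on.

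For the cumulative regret, exploration has a cost of its own. Both ends of the range from $\Lambda$ to $\sqrt\Lambda$ then occur (Appendix D).

**Proposition 3.7.** *Fix $R$ and an analytic $k_S$. There are two families of temporal kernels with $0<\Lambda\to0$ such that the optimal long-run value of $\mathbb ER_T/T$ is $\widetilde O(\Lambda)$ on the first and $\Omega(\sqrt\Lambda)$ on the second.*

**The role of clock noise.** Theorem 3.6 also holds with $\xi_i\equiv1$, but Theorem 3.5 does not. Take $R(n)=1+n^2$ and $k_T(\tau)=\operatorname{sinc}(\tau/l_T)\frac1K\sum_{j=1}^K\cos(2\pi j\tau)$, with $K\ge l_T\ge1$. The spectral density is at most $1$, so $\Lambda=1$. An exact clock visits only integer times, where the fast factor equals one and tracking regret $\widetilde O(1/l_T)$ is attainable.

**Recommendation.** Find a near-minimizer $E$ in (1), and use a memory of size $\#E$, up to logarithmic factors. Store running sums for these bands rather than raw observations.

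### 3.3 When Is No-Regret Possible?

The next two results concern the usual cumulative regret and do not require $k_S$ to be analytic. They are proven in Appendix C.

**Theorem 3.8.** *Under Assumptions 3.1–3.3, a no-regret algorithm exists if and only if $\Lambda=0$. Otherwise every algorithm has linear expected regret.*

**Corollary 3.9.** *Let $R(n)\asymp(1+n)^q$ with $q>0$, and let $s=1/(1+q)$.*

1. *No-regret is possible if $\mu$ is carried by countably many bounded sets, each of upper box dimension less than $s$.*
2. *It is impossible unless $\mu$ is carried by a set of zero $s$-dimensional Hausdorff measure.*
3. *It is impossible if $|k_T(\tau)|=O(|\tau|^{-p})$ with $2p(1+q)\ge1$. For each $p>0$ with $2p(1+q)<1$, it is possible for some kernel with this decay.*

The quantity $2p(1+q)$ appears in Appendix B of Bardou and Thiran (2025a), where it decides whether their size criterion has a finite maximizer. Part 3 shows that it also marks exactly which decay rates rule out no-regret.

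The exponent $q$ alone can decide whether a problem is learnable. The kernel $k_T(\tau)=\prod_{j\ge1}\cos(2\pi10^{-j}\tau)$ has a Cantor spectrum of dimension $\log2/\log10\in(1/4,1/3)$. It admits a no-regret algorithm with quadratic response time, and none with cubic response time.

## 4 BAND: Aggregating Observations by Frequency Band

BAND runs one linear forecaster at each of a few spatial nodes and interpolates their predictions. Its inputs are an accuracy $\varepsilon\le1/2$, an exploration rate $\alpha\in\{\varepsilon,1\}$, and a set $E$ with $n\ge1$ components such that
$$R(n)|E|\le\alpha\varepsilon,\qquad\mu(E^c)\le\varepsilon.\tag{2}$$
Such a set exists with $\alpha=1$ if $\varepsilon>\Lambda$, and with $\alpha=\varepsilon$ if $\varepsilon>\Lambda'$.

Let $J=\lceil C_0\log(e/\varepsilon)\rceil$, with $C_0$ a large constant. Let $\mathcal U\subset\mathcal S$ be the tensor Chebyshev grid with $P=(J+1)^d$ nodes, and let $\Pi$ denote polynomial interpolation on $\mathcal U$. Set
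$$N=4nJ^2P,\qquad w=\frac{\alpha\varepsilon}{nR(n)},\qquad L=\Big\lceil\frac1{2\pi wR(N)}\Big\rceil .$$
Since $|E|\le nw$, we can split $E$ into $2n$ disjoint, possibly empty, intervals $B_j$ of length at most $w$, with centers $\omega_j$. The feature vector $\phi(\tau)\in\mathbb R^{4nJ}$ lists the real and imaginary parts of
$$e^{2\pi\mathrm i\omega_j\tau}(\pi w\tau)^k,\qquad1\le j\le2n,\quad0\le k<J.$$

**Algorithm 1 (BAND).** Repeat epochs of $L$ iterations. At the start of an epoch, set $A_u=n\mathbf I$ and $z_u=0$ for all $u\in\mathcal U$. At iteration $i$:

1. Let $\phi_i=\phi(\tau)$, where $\tau$ is the time elapsed since the first iteration of the epoch.
2. For each node $u$, predict $\hat y_{i,u}=\phi_i^\top(A_u+\phi_i\phi_i^\top)^{-1}z_u$.
3. Let $\hat x_i$ maximize $\Pi\hat y_{i,\cdot}$ over $\mathcal S$.
4. With probability $\alpha$, query a uniformly random node $u$, add $\phi_i\phi_i^\top$ to $A_u$, and add $y_i\phi_i$ to $z_u$. Otherwise query $\hat x_i$ and store nothing.

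Step 2 is the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

**Size and running time.** The memory $(z_u)$ consists of at most $N$ real numbers, and Lemma B.1 shows that it has size $N$ in the sense of Definition 3.4. The matrices $A_u$ depend only on the clock and the seed. With rank-one updates, an iteration takes $O(N^2)$ arithmetic operations plus the maximization in Step 3. This is the cost of streaming GP inference on $N$ observations.

## 5 Rates for Common Kernels

Let $k_S$ be analytic, $R(n)\asymp(1+n)^q$ and $l_T\to\infty$. By a *locally periodic* kernel we mean $e^{-\tau^2/2l_T^2}\sum_{j\in\mathbb Z}a_je^{2\pi\mathrm ij\tau}$ with $a_j=a_{-j}\asymp(1+|j|)^{-2\nu-1}$. It models a cycle of smoothness $\nu$ whose shape drifts slowly. Appendix C derives Table 2.

**Table 2.** Long-run average regrets, up to logarithmic factors. The middle column is also a lower bound for the cumulative regret.

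| Temporal kernel | Optimal tracking regret | Cumulative regret of BAND (upper bound) |
|---|---|---|
| RBF | $l_T^{-1}$ | $l_T^{-1/2}$ |
| Matérn-$\nu$ | $l_T^{-2\nu/(2\nu+1)}$ | $l_T^{-2\nu/(4\nu+1)}$ |
| Locally periodic | $l_T^{-2\nu/(2\nu+1+q)}$ | $l_T^{-2\nu/(4\nu+1+q)}$ |

One band suffices in the first two rows, so the growth of $R$ costs only logarithmic factors in these rates. In the last row it costs a power of $l_T$, which no compression scheme can avoid. For example, take $\nu=1/2$. The average cumulative regret is $\widetilde O(l_T^{-1/3})$ with a constant response time and $\Omega(l_T^{-1/4})$ with a quadratic one.

Bardou and Thiran (2025a) recommend the size $n^*\in\arg\max_n\sum_{i=1}^nk_T^2(iR(n))$.

**Corollary 5.1.** *Let $k_T$ be Matérn-$\nu$ and $q>0$. Every algorithm whose size is eventually $n^*$ satisfies*
$$\liminf_{T\to\infty}\mathbb ER_T/T=\Omega\big(l_T^{-2\nu/((2\nu+1)(1+q))}\big).$$

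For $q\ge1$, this is polynomially worse than BAND, whichever observations are retained. For $\nu=3/2$ and $q=2$, the comparison is $l_T^{-1/4}$ against $l_T^{-3/7}$.

## 6 Conclusion

One spectral quantity, $\Lambda$, describes the trade-off between memory and response time. It gives the optimal tracking regret up to logarithms, prescribes the memory size, and decides whether the cumulative regret can be sublinear.

Two questions remain open. First, for an individual kernel we locate the optimal cumulative regret only between $\Lambda$ and $\widetilde O(\Lambda')$. Proposition 3.7 shows that closing this gap requires more information than $\Lambda$. Second, the lower bound excludes sizes that depend on the data, such as event-triggered resets. Such algorithms influence the times at which they are evaluated, so they may call for a regret weighted by wall-clock time.

## A Lower Regret Bound Without a Metronome

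This appendix proves Theorem 3.5. Throughout the appendices, $g$ and $g'$ are independent draws from $\mathcal{GP}(0,k_S)$, and $m_S=\mathbb E\max g>0$. Constants may change from line to line.

The kernel $k_S$ is twice continuously differentiable and has a spectral density. Hence $k_S(x)<1$ for $x\ne0$, and $-\nabla^2k_S(0)$ is positive definite. Therefore
$$c\|x\|^2\le1-k_S(x)\le C\|x\|^2\quad\text{on }[-1,1]^d.\tag{3}$$
We also use the Donsker–Varadhan inequality
$$\mathbb E_Qh\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^h.\tag{4}$$

**Lemma A.1.** *Every nonempty open subset of $C^2(\mathcal S)$ contains $g$ with positive probability.*

*Proof.* The support of a centered Gaussian measure on a separable Banach space is the common kernel of the continuous linear functionals of zero variance (Bogachev, 1998). If $\lambda$ is such a functional, then $\int|\lambda(e^{2\pi\mathrm i\langle w,\cdot\rangle})|^2S(w)\,dw=0$. The entire function $w\mapsto\lambda(e^{2\pi\mathrm i\langle w,\cdot\rangle})$ vanishes on a subset of $\mathbb R^d$ of positive measure, hence everywhere. So $\lambda$ vanishes on the polynomials, which are dense. ∎

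We first bound the regret of one iteration when side information shifts the posterior mean.

**Lemma A.2.** *Let $F=\sqrt{1-v}\,g+\sqrt v\,g'$ with $0<v\le1$, and let $\mathcal G$ be a $\sigma$-field. Put $\delta=\mathbb E[F\mid\mathcal G]-\sqrt{1-v}\,g$ and $\|\delta\|=\max(\|\delta\|_\infty,\|\partial_1\delta\|_\infty)$. Every $\mathcal G$-measurable point $x$ satisfies*
$$\mathbb E[\max F-F(x)]\ge cv-C\,\mathbb E\|\delta\|^2.$$

*Proof.* The left side is smallest when $x$ maximizes $\mathbb E[F\mid\mathcal G]$, so we assume that it does.

If $v\ge1/2$, the left side is at least
$$m_S(1-\sqrt{1-v})-\mathbb E\|\delta\|\ge m_S/4-\mathbb E\|\delta\|\ge m_S/8-2\,\mathbb E\|\delta\|^2/m_S.$$

Let $v<1/2$, let $o$ be the center of $\mathcal S$, and let $H=70$. Let $\mathcal E$ be the event that:

- $g(z)\le g(o)-1$ whenever $|z_1-\frac12|\ge\frac14$;
- $\partial_1g'\ge1$ and $|\partial_1^2g|+|\partial_1^2g'|\le H$ on $\mathcal S$.

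It holds when $g$ is close to $-32(z_1-\frac12)^2$ and $g'$ is close to $2z_1$. Hence $\mathbb P(\mathcal E)>0$ by Lemma A.1.

Suppose that $\mathcal E$ holds and $\|\delta\|\le\sqrt v/4$. Since $2\|\delta\|<\sqrt{1-v}$, the first coordinate of $x$ lies in $(\frac14,\frac34)$. Thus $\sqrt{1-v}\,\partial_1g(x)+\partial_1\delta(x)=0$, and
$$\partial_1F(x)=\sqrt v\,\partial_1g'(x)-\partial_1\delta(x)\ge\sqrt v/2.$$
A step of length $\sqrt v/(2H)$ along the first coordinate stays in $\mathcal S$ and increases $F$ by at least $v/(8H)$. Regret is nonnegative, so Markov's inequality gives
$$\mathbb E[\max F-F(x)]\ge\frac v{8H}\Big(\mathbb P(\mathcal E)-\frac{16\,\mathbb E\|\delta\|^2}{v}\Big).\qquad∎$$

Now fix a block of iterations $a+1,\dots,a+L$. Given the clock, let $v_i$ be the posterior variance at time $t_i$ of a scalar $\mathcal{GP}(0,k_T)$ observed at $t_{a+1},\dots,t_{i-1}$ with noise variance $\sigma_0^2$.

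The next proof reveals entire noisy spatial slices, as in Bardou and Thiran (2025b). It spreads the information in the memory over the block by the chain rule, as in Sharan et al. (2018).

**Lemma A.3.** *Both expected regrets over the block are at least $c\,\mathbb E\sum_iv_i-Cn_a$.*

*Proof.* Let $Y_i=f(\cdot,t_i)+\sigma_0\eta_i$, with fresh independent $\eta_i\sim\mathcal{GP}(0,k_S)$. Since $k_S(0)=1$, we may realize the observations as $y_i=Y_i(x_i)$. Write $Y_{<i}=(Y_{a+1},\dots,Y_{i-1})$. Both $x_i$ and $\hat x_i$ are measurable with respect to $\mathcal G_i=\sigma(\Xi,M_a,Y_{<i})$.

Condition on $\Xi$ and let $\hat f_i=\mathbb E[f(\cdot,t_i)\mid\Xi,Y_{<i}]$. By separability, $\hat f_i$ and $f(\cdot,t_i)-\hat f_i$ are independent centered GPs with kernels $(1-v_i)k_S$ and $v_ik_S$. So Lemma A.2 applies with
$$\delta_i=\mathbb E[f(\cdot,t_i)\mid\mathcal G_i]-\hat f_i=\mathbb E[Y_i\mid\mathcal G_i]-\hat f_i.$$

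Given $(\Xi,Y_{<i})$, the law of $Y_i$ is $\mathcal{GP}(\hat f_i,(v_i+\sigma_0^2)k_S)$. Let $\mathrm{KL}_i$ be the divergence of the law of $Y_i$ given $\mathcal G_i$ from this Gaussian law. Applying (4) to multiples of a continuous linear functional $\lambda$ and optimizing gives
$$\lambda(\delta_i)^2\le2(1+\sigma_0^2)\operatorname{Var}(\lambda(g))\,\mathrm{KL}_i.$$
Take for $\lambda$ the evaluations of a function and of its first partial derivative. This yields $\|\delta_i\|^2\le C\,\mathrm{KL}_i$.

Finally, $M_a$ is independent of the slices in the block given $(f,\Xi)$. The chain rule and the data processing inequality give
$$\sum_i\mathbb E\,\mathrm{KL}_i=I(M_a;Y_{a+1},\dots,Y_{a+L}\mid\Xi)\le I(M_a;f\mid\Xi)\le bn_a.\qquad∎$$

Next we bound the variances in terms of the spectrum. The mean-square estimate (5) below is of the type due to Strichartz (1990). Last (1996) used such estimates to relate spectral dimension to quantum spreading.

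**Lemma A.4.** *Suppose that the response times $R(n_j)$, $a<j<a+L$, are nondecreasing and at least $\rho>0$. Partition $\mathbb R$ into intervals, called cells, of length $1/(L\rho)$. Then*
$$\mathbb E\sum_iv_i\ge cG,\qquad\text{where}\quad G=\sum_{\text{cells }Q}\min(1,L\mu(Q)).$$

*Proof.* Let $\bar\mu\le\mu$ be obtained by scaling $\mu$ on each cell $Q$ down to mass $\min(\mu(Q),1/L)$. Its total mass is $G/L\le1$. Put $W=L\rho$ and $\varphi(\tau)=|\int e^{2\pi\mathrm i\omega\tau}\bar\mu(d\omega)|^2$.

Let $V$ be an interval of length $W$ with center $\tau_0$. Its indicator is at most $3\operatorname{sinc}^2((\tau-\tau_0)/W)$. The Fourier transform of this function has modulus $3W(1-W|\omega|)_+$. Hence
$$\int_V\varphi\le3W\,(\bar\mu\otimes\bar\mu)\{|\omega-\omega'|<1/W\}\le3W\cdot\frac GL\cdot\frac3L=\frac{9\rho G}L.\tag{5}$$

Fix an iteration $i$ of the block. For $i+j$ in the block, let $\tau_j=t_{i+j}-t_i$ and $\rho_j=R(n_{i+j-1})$. Given $\tau_{j-1}$, the variable $\tau_j$ has density at most $D/\rho_j$ on
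$$U_j=[\tau_{j-1}+\rho_j,\ \tau_{j-1}+2\rho_j].$$
These intervals have disjoint interiors, because $\tau_j+\rho_{j+1}\ge\tau_{j-1}+2\rho_j$.

Let $s_j=\rho_1+\dots+\rho_j$. Define $u=1/\rho_j$ on $[2s_{j-1},2s_j)$, and $u=0$ after the last such interval. Then $u$ is nonincreasing, $u\le1/\rho$ and $\int u\le2L$. Since $U_j\subset[0,2s_j]$, we have $u\ge1/\rho_j$ almost everywhere on $U_j$. Using (5),
$$\sum_{j\ge1}\mathbb E\varphi(\tau_j)\le D\int_0^\infty u\varphi\le\frac{9D\rho G}L\sum_{k\ge0}u(kW)\le\frac{9D\rho G}L\Big(\frac1\rho+\frac{2L}W\Big)=\frac{27DG}L.$$

Let $\mathbf K$ and $\bar{\mathbf K}$ be the Gram matrices, at the times of the block, of $k_T$ and of $\tau\mapsto\int\cos(2\pi\omega\tau)\bar\mu(d\omega)$. Then $\mathbf K\succeq\bar{\mathbf K}\succeq0$ and $\operatorname{tr}\bar{\mathbf K}=G$. Since $D\ge1$, the last display gives $\mathbb E\operatorname{tr}\bar{\mathbf K}^2\le G+54DG\le55DG$.

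Let $\beta=\min(\sigma_0^{-2},1/(55D))$. Then
$$\sigma_0^{-2}\sum_iv_i\ge\sum_i\log(1+\sigma_0^{-2}v_i)=\log\det(\mathbf I+\sigma_0^{-2}\mathbf K)\ge\log\det(\mathbf I+\beta\bar{\mathbf K})\ge\beta G-\tfrac{\beta^2}2\operatorname{tr}\bar{\mathbf K}^2.$$
The right side has expectation at least $\beta G/2$. ∎

*Proof of Theorem 3.5.* Assume $\Lambda>0$, and let $A\ge2$ be a constant to be chosen. We partition $\{1,\dots,T\}$ into blocks, working from the right. Given a right end $a'$, let
$$a=\max\{j<a':n_j\le\Lambda(a'-j)/A\},\qquad L=a'-a.$$
This index exists because $n_0=0$. It becomes the right end of the next block. By construction, $n_a\le\Lambda L/A$.

We claim that each block satisfies
$$\mathbb E\sum_iv_i\ge cA^{-q/(1+q)}\Lambda L.\tag{6}$$
For $L=1$, this holds because $v_{a+1}=1$.

Let $L\ge2$. By maximality of $a$, the sizes $n_{a+1},\dots,n_{a'-1}$ are positive, hence nondecreasing. Also
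$$n:=n_{a+1}>\Lambda(L-1)/A\ge\Lambda L/(2A).$$
Apply Lemma A.4 with $\rho=R(n)$. Let $m\le G$ be the number of cells of mass at least $1/L$, and let $E$ be the closure of their union. Then $\#E\le m$ and $R(n)|E|+\mu(E^c)\le G/L$. By (1) and Assumption 3.3,
$$\Lambda\le\max\{1,C_R(m/n)^q\}\,G/L.$$
Write $G=\theta\Lambda L$. Then $m/n\le2A\theta$, so $1\le\theta\max\{1,C_R(2A\theta)^q\}$. It follows that $\theta\ge(C_R(2A)^q)^{-1/(1+q)}$, which proves (6).

By Lemma A.3, the expected regret of the block is at least
$$\big(cA^{-q/(1+q)}-CA^{-1}\big)\Lambda L.$$
Since $q/(1+q)<1$, the coefficient is positive for a large constant $A$. Summing over the blocks proves the first statement.

Suppose now that $n_i\ge n$ for $i\ge i_0$. Repeat the argument with the response time $R(\max(n,\cdot))$, which has the same constants $C_R$ and $q$. It applies to every block with $a\ge i_0$. The other blocks have total length at most $i_0+1+(A/\Lambda_n)\max_{i\le i_0}n_i$, which does not depend on $T$. ∎

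## B Upper Regret Bound for BAND

This appendix proves Theorem 3.6. We take $n_i=N$, except that $n_i=0$ at the end of an epoch. Assumption 3.3 gives
$$\frac{n}{2\pi C_R\,\alpha\varepsilon\,(4J^2P)^q}\le L\le\frac n{\varepsilon^2}.\tag{7}$$
The first two lemmas hold for any set of $P$ nodes, with constants independent of $P$.

**Lemma B.1.** *If $C_0$ is large enough, then $I(f;M_i\mid\Xi)\le bN$.*

*Proof.* Given $\Xi$, the explored nodes and the times are fixed. The memory is a linear function, of rank at most $k=4nJP$, of at most $L$ observations. It is therefore equivalent to an orthogonal projection of them of that rank. The projected noise is white, and the projected signal has covariance of trace at most $L$. By concavity of the logarithm and (7), the information is at most
$$\frac k2\log\Big(1+\frac L{k\sigma_0^2}\Big)\le\frac k2\log(1+\sigma_0^{-2}\varepsilon^{-2})\le bkJ=bN.\qquad∎$$

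Let $e_{i,u}=\hat y_{i,u}-f(u,t_i)$. Given $\Xi$, this error is a centered Gaussian variable. Denote its variance by $s_{i,u}^2$.

**Lemma B.2.** *For each node $u$ and each epoch, $\ \frac1L\sum_i\mathbb Es_{i,u}^2\le C\varepsilon(J^2P)^{1+q}$.*

*Proof.* Condition on $\Xi$, and measure time from the first iteration of the epoch. Write
$$f(u,\tau)=\operatorname{Re}\int e^{2\pi\mathrm i\omega\tau}Z(d\omega),$$
where the real and imaginary parts of $Z$ are independent Gaussian white noises with control measure $\mu$.

During the epoch, $\tau\le2(L-1)R(N)\le1/(\pi w)$. Hence $\|\phi_i\|^2\le2nJ$, and $|2\pi(\omega-\omega_j)\tau|\le1$ on $B_j$. On each $B_j$, keep the first $J$ terms of the Taylor series of $e^{2\pi\mathrm i(\omega-\omega_j)\tau}$. This gives $f(u,\tau)=\theta^\top\phi(\tau)+\zeta(\tau)$. Up to signs, $\theta$ lists the real and imaginary parts of
$$\frac1{k!}\int_{B_j}\Big(\frac{2\mathrm i(\omega-\omega_j)}w\Big)^kZ(d\omega).$$
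Therefore
$$\mathbb E\|\theta\|^2\le2\sum_{k\ge0}(k!)^{-2}\le5,\qquad\mathbb E\zeta(\tau)^2\le\mu(E^c)+(J!)^{-2}\le2\varepsilon.\tag{8}$$

Index the explorations of $u$ by $r=1,\dots,m$. Let $A_r$ and $z_r$ be the values after the $r$-th update, so that $\hat y_r=\phi_r^\top A_r^{-1}z_{r-1}$. Let $h_r=\phi_r^\top A_r^{-1}\phi_r<1$ and
$$Q_r=\min_\vartheta\Big\{n\|\vartheta\|^2+\sum_{l\le r}(y_l-\vartheta^\top\phi_l)^2\Big\}=\sum_{l\le r}y_l^2-z_r^\top A_r^{-1}z_r.$$
The Sherman–Morrison formula gives
$$Q_r-Q_{r-1}=y_r^2-2y_r\hat y_r-h_ry_r^2+\frac{\hat y_r^2}{1-h_r}\ge(y_r-\hat y_r)^2-h_ry_r^2.$$
Summing, we obtain the Vovk–Azoury–Warmuth inequality
$$\sum_r(y_r-\hat y_r)^2\le n\|\theta\|^2+\sum_r(y_r-\theta^\top\phi_r)^2+\sum_rh_ry_r^2.$$
Since $1-h_r=\det A_{r-1}/\det A_r$,
$$\sum_rh_r\le\log\frac{\det A_m}{\det A_0}\le4nJ\log\Big(1+\frac L{2n}\Big)\le CnJ^2.$$

Take expectations given $\Xi$. The noise variances cancel, and $\mathbb Ey_r^2=1+\sigma_0^2$. With (8), this gives
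$$\sum_i\chi_is_{i,u}^2\le2\varepsilon\sum_i\chi_i+CnJ^2,$$
where $\chi_i$ indicates that $u$ is explored at iteration $i$.

The variance $s_{i,u}^2$ depends only on the clock and on earlier random choices. It is thus independent of $\chi_i$, whose mean is $\alpha/P$. Hence $\sum_i\mathbb Es_{i,u}^2\le2\varepsilon L+CnJ^2P/\alpha$, and (7) concludes the proof. ∎

The regret must now be bounded by the *square* of the prediction error. This follows from the next lemma.

**Lemma B.3.** *Let $x^*$ maximize $g$. For every $\eta\ge0$,*
$$\mathbb E\max_x\{g(x)-g(x^*)+\eta\|x-x^*\|\}\le C\eta^2.$$

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_S$. The map $\Psi(x)=k_S(\cdot-x)$ is continuously differentiable from $\mathcal S$ to $\mathcal H$. Its secants $(\Psi(x)-\Psi(x'))/\|x-x'\|$ lie in the closed convex hull of its derivatives in unit directions, which is compact. By (3), their norms are at least some $c>0$.

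Take a finite $c/2$-net of the secants and normalize its elements. This gives unit vectors $\psi_1,\dots,\psi_m\in\mathcal H$ such that
$$\|x-x'\|\le(2/c)\max_k|\psi_k(x)-\psi_k(x')|.$$
Let $h=2\eta/c$. The maximum in the lemma is at most the largest of the nonnegative numbers $\max(g\pm h\psi_k)-g(x^*)\mp h\psi_k(x^*)$. It is thus at most their sum,
$$\sum_k\big[\max(g+h\psi_k)+\max(g-h\psi_k)-2\max g\big].$$
By the Cameron–Martin formula, the $k$-th term has expectation $2\,\mathbb E[(\max g)(e^{-h^2/2}\cosh(hZ_k)-1)]$ for a standard normal variable $Z_k$. By Cauchy–Schwarz, this is at most $2\|\max g\|_{L^2}\sqrt{\cosh(h^2)-1}$, which is at most $Ch^2$ for $h\le1$. For $h>1$, the trivial bound $\eta\sqrt d$ suffices. ∎

*Proof of Theorem 3.6.* We use two facts about Chebyshev interpolation of degree $J$ in one variable (Trefethen, 2013, Theorems 8.2 and 15.2). Its Lebesgue constant is at most $1+\frac2\pi\log(J+1)$. For a function holomorphic on a fixed complex neighborhood of the interval, its error is at most $Ce^{-cJ}$ times the supremum on that neighborhood.

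Since $k_S$ is analytic, the spectral representation of $g$ defines a holomorphic extension to a complex neighborhood of $\mathcal S$, with bounded second moments. By the mean value inequality, its supremum on a smaller neighborhood is integrable. Apply the two facts one coordinate at a time, and use Markov's inequality for derivatives of polynomials. For $C_0$ large, this gives
$$\mathbb E\|g-\Pi g\|_\infty\le\varepsilon,\qquad\operatorname{Lip}(\Pi e)\le\Gamma\max_u|e_u|,\quad\text{where }\Gamma=CJ^{d+2}.$$

Condition on $\Xi$ and fix $i$. Let $F=f(\cdot,t_i)$, with maximizer $x^*$. Put $r=F(x^*)-F(\hat x_i)$, $\bar e=\max_u|e_{i,u}|$ and $s=\max_us_{i,u}$. Because $\hat x_i$ maximizes $\Pi F+\Pi e_{i,\cdot}$,
$$r\le\Gamma\bar e\,\|\hat x_i-x^*\|+2\|F-\Pi F\|_\infty.$$
Let $\kappa=s\sqrt{2\log(1/\varepsilon)}$. Writing $r=2r-r$, we get
$$r\le\big(2\Gamma\kappa\|\hat x_i-x^*\|-r\big)+2\sqrt d\,\Gamma(\bar e-\kappa)_++4\|F-\Pi F\|_\infty.$$
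Lemma B.3 bounds the expectation of the first term by $C\Gamma^2\kappa^2$. Gaussian tails give $\mathbb E(\bar e-\kappa)_+\le Ps\varepsilon\le P(s^2+\varepsilon^2)$. Hence
$$\mathbb E[r\mid\Xi]\le CJ^C\Big(\varepsilon+\sum_us_{i,u}^2\Big).$$
By Lemma B.2, the expected average tracking regret in each epoch is at most $C\varepsilon J^C$. Taking $\alpha=1$ proves the first claim.

An explored node is independent of $f$, so its expected regret is $m_S$. Thus $\mathbb ER_T\le\mathbb E\hat R_T+\alpha m_ST$. Taking $\alpha=\varepsilon$ proves the second claim. ∎

## C Conditions for No-Regret and Explicit Rates

From here on, constants may also depend on $R$ and on the family of temporal kernels, but not on $l_T$ or $\varepsilon$.

*Proof of Theorem 3.8.* If $\Lambda>0$, apply Theorem 3.5. Suppose that $\Lambda=0$, so that (2) can be met with $\alpha=\varepsilon$ for every $\varepsilon$.

Run BAND on a fixed finite grid $\mathcal U$, and let $\hat x_i$ be the node with the largest prediction. By Lemma B.2, the expected average regret of an epoch is at most
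$$\mathbb E\big[\max_{\mathcal S}g-\max_{\mathcal U}g\big]+2P\sqrt{C\varepsilon(J^2P)^{1+q}}+\varepsilon m_S.$$
Choose first a fine grid and then a small $\varepsilon$. This gives, for each $k$, an epoch of some length $L_k$ with average regret at most $1/k$, wherever the epoch starts.

For $k=1,2,\dots$, run $kL_{k+1}$ epochs of type $k$. Every epoch ends with a reset, so the size schedule is admissible. An unfinished epoch is a vanishing fraction of the run, and therefore $\mathbb ER_T/T\to0$. ∎

*Proof of Corollary 3.9.* (1) Finitely many of the sets carry mass $1-\varepsilon$. For some $s'<s$ and all small $r$, their union is covered by at most $r^{-s'}$ intervals of length $r$. For this cover $E$, we have $R(\#E)|E|\le Cr^{1-s'(1+q)}\to0$. So $\Lambda\le\varepsilon$ for every $\varepsilon>0$.

(2) If $\Lambda=0$, choose $E_k$ with value at most $2^{-k}$ in (1). By Hölder's inequality, its components $V$ satisfy
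$$\sum_V|V|^s\le(\#E_k)^{1-s}|E_k|^s=\big((\#E_k)^q|E_k|\big)^s\le C2^{-ks}.$$
So $\liminf_kE_k$ has zero $s$-dimensional Hausdorff measure. It has full $\mu$-measure by Borel–Cantelli.

(3) For the first claim, we may decrease $p$ so that $2p=s<1$. If $\Lambda=0$, then for each $\varepsilon>0$ there is a set $E$ with $n$ components, $R(n)|E|\le\varepsilon$ and $\mu(E)\ge1/2$. Split it into $2n$ intervals $B_j$ of length at most $w=\varepsilon/(nR(n))$. Then
$$\frac1{8n}\le\sum_j\mu(B_j)^2\le3\iint\operatorname{sinc}^2\Big(\frac{\omega-\omega'}{2w}\Big)\mu(d\omega)\mu(d\omega')\le6w\int_{|\tau|\le1/(2w)}k_T^2(\tau)\,d\tau\le Cw^s.$$
Since $nw^s\le C\varepsilon^s$, this fails for small $\varepsilon$.

For the second claim, pick $\gamma\in(p,s/2)$. Let $\lambda$ be the natural measure on a self-similar Cantor subset of $[0,1]$ of dimension $\gamma$, so that $\lambda(V)\le C|V|^\gamma$ for all intervals $V$. For such a measure, Kahane (1985, Chapter 17) shows that its image under a Brownian path almost surely has Fourier transform $O(|\tau|^{-\gamma'})$ for every $\gamma'<\gamma$. The path is Hölder of every order below $1/2$, so the image set has upper box dimension at most $2\gamma<s$. Let $\mu$ be the symmetrization of this image measure, and apply (1). ∎

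*Derivation of Table 2.* If $\mu$ has density $S_T$, then (1) gives
$$\Lambda_n\ge\int\min(R(n),S_T(\omega))\,d\omega.\tag{9}$$

For the RBF kernel, (9) gives $\Lambda\ge c/l_T$. One interval of length $(\log l_T)/l_T$ gives both upper bounds.

For the Matérn kernel, $S_T(\omega)\asymp l_T(1+l_T|\omega|)^{-2\nu-1}$, so
$$\Lambda_n\ge c\min(1,R(n)/l_T)^{2\nu/(2\nu+1)}.\tag{10}$$
The set $E=[-h,h]$ has $R(1)|E|\le Ch$ and $\mu(E^c)\le C(l_Th)^{-2\nu}$. Optimizing over $h$ gives both upper bounds.

For the locally periodic kernel, take intervals of length $(\log l_T)/l_T$ around the integers $|j|\le m$. Then
$$R(\#E)|E|\le Cm^{1+q}(\log l_T)/l_T,\qquad\mu(E^c)\le C(m^{-2\nu}+1/l_T).$$
The choices $m\asymp l_T^{1/(2\nu+1+q)}$ and $m\asymp l_T^{1/(4\nu+1+q)}$ give the two upper bounds.

Conversely, let $E$ have a small value $\lambda$ in the definition of $\Lambda$. Put $m=\lfloor c_1\lambda^{-1/(2\nu)}\rfloor$, with $c_1$ a small constant. On each window $[j-1/l_T,j+1/l_T]$, $1\le j\le m$, the density is at least $c\,l_Tm^{-2\nu-1}$. Since $\mu(E^c)\le\lambda$, at least $m/2$ of these windows are at least half covered by $E$. Thus $|E|\ge m/(2l_T)$.

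Also $|E|\le\lambda/R(0)<1/2$, so no component meets two windows when $l_T\ge4$. Hence $\#E\ge m/2$ and $\lambda\ge cm^{1+q}/l_T$. This rearranges to $\lambda\ge c\,l_T^{-2\nu/(2\nu+1+q)}$. ∎

*Proof of Corollary 5.1.* Let $n=\lfloor c\,l_T^{1/(1+q)}\rfloor$ with $c$ small. Every term of $\sum_{i\le n}k_T^2(iR(n))$ is then at least $1/2$. The corresponding sum at $n^*$ is at most $n^*$, so $n^*\ge n/2$. Hence $R(n^*)/l_T\ge c\,l_T^{-1/(1+q)}$. Apply (10) and the second part of Theorem 3.5. ∎

## D Both Exponents Are Attained

*Proof of Proposition 3.7.* For the first family, let $\mu$ put mass $1-\varepsilon$ at $0$ and spread mass $\varepsilon$ uniformly on $[-1/R(0),1/R(0)]$. The density of the second part is below $R(0)$, so $\Lambda\ge\varepsilon$. The set $E=\{0\}$ gives $\Lambda'\le\varepsilon$, and Theorem 3.6 applies.

For the second family, let
$$k_T(\tau)=1-\varepsilon+\varepsilon\operatorname{sinc}^2(\tau/l_T),\qquad l_T=c_0\varepsilon^{-2},$$
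with $c_0$ a small constant. Then $0<\Lambda\le2R(1)/l_T$. It suffices to show that $\mathbb ER_T\ge c\varepsilon T$ for small $\varepsilon$. As in Scarlett (2018), queries near the maximizer reveal little about where it lies.

Write $f=\sqrt{1-\varepsilon}\,g(x)+\sqrt\varepsilon\,h(x,t)$, with $g$ and $h$ independent. By Lemma A.1, with positive probability $g$ has a maximizer $z\in[\frac14,\frac34]^d$ such that
$$3\|x-z\|^2\le g(z)-g(x)\le5\|x-z\|^2\quad\text{on }\mathcal S.$$
Regret is nonnegative, so we may condition on such a $g$ and on $\Xi$.

*The point $z$ has regret at least $c\varepsilon$.* Let $z'$ be $z$ shifted by $\sqrt\varepsilon$ along the first coordinate. The variable $f(z',t)-f(z,t)$ is Gaussian with mean at least $-5\varepsilon$. By (3), its standard deviation is at least $c\varepsilon$. Taking its positive part gives
$$\mathbb E\big[\max_xf(x,t)-f(z,t)\big]\ge c\varepsilon.\tag{11}$$

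*No algorithm does much better than $z$.* Write $h(x,t)=h(z,t)k_S(x-z)+h'(x,t)$. The process $h'$ is independent of $h(z,\cdot)$. It has a separable kernel, and its variance at $x$ is at most $C\|x-z\|^2$. Let
$$d_i=\|x_i-z\|,\qquad V=\mathbb E\sum_id_i^2,\qquad X=\sum_ih'(x_i,t_i).$$
By (3), for $\varepsilon\le1/2$,
$$f(x_i,t_i)-f(z,t_i)\le-d_i^2+d\,\big(C\sqrt\varepsilon\,|h(z,t_i)|-1\big)_++\sqrt\varepsilon\,h'(x_i,t_i).\tag{12}$$
The middle term has expectation $o(\varepsilon)$.

Given $h(z,\cdot)$ and the past observations, the posterior of $h'$ is Gaussian, with variance at most the prior variance. The chain rule therefore gives
$$I(h';x_1,\dots,x_T)\le I\big(h';y_1,\dots,y_T\mid h(z,\cdot)\big)\le C\varepsilon V.$$

The times are $R(0)$-separated, so $\sum_j\operatorname{sinc}^2((t_i-t_j)/l_T)\le Cl_T$. For fixed queries, $X$ is thus a centered Gaussian variable with variance at most $Cl_T\sum_id_i^2$. Following Russo and Zou (2016), apply (4) to $\lambda X-\frac{\lambda^2}2Cl_T\sum_id_i^2$. As reference law, take the one under which $h'$ and the queries are independent. For all $\lambda>0$,
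$$\lambda\,\mathbb EX\le C\varepsilon V+C\lambda^2l_TV.$$
Taking $\lambda=\sqrt{\varepsilon/l_T}$ gives $\sqrt\varepsilon\,\mathbb EX\le C\sqrt{c_0}\,V$, which is at most $V$ for small $c_0$.

Summing (12) now yields $\mathbb E\sum_i\big(f(x_i,t_i)-f(z,t_i)\big)\le o(\varepsilon)T$. Together with (11), this proves $\mathbb ER_T\ge c\varepsilon T$. ∎
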